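# Sharp Rates of Convergence for Gradient Selection in the Decomposition Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** List proved that the decomposition method with gradient selection has only optimal limit points on convex quadratic problems that are decomposable by pairing, provided that all small principal submatrices of the Hessian are positive definite. We give explicit global rates for every positive semidefinite Hessian and determine their exact order in the principal cases. Let $m$ be the number of variables, $q$ the working set size and $\kappa$ the condition number. With one equality constraint and $q=2$, the worst-case number of iterations per digit of accuracy is $\Theta(\kappa m\log^2m)$. It rises to $\Theta(\kappa m^2)$ for every fixed $q\ge4$, and also for $q=2$ when several constraints are allowed. A balanced form of the selection attains $\Theta(\kappa(m/q)^2)$, for $4\le q\le m/5$, on the whole class of problems decomposable by pairing.

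## 1 Introduction

Training a support vector machine (SVM) on $m$ examples with labels $y\in\{\pm1\}^m$ amounts to solving

$$\min_x\ \tfrac12x^\top Qx-\sum_ix_i\quad\text{s.t. }0\le x\le u,\ y^\top x=0,\tag{1}$$

where $Q$ is positive semidefinite and usually dense. The decomposition method [2] optimizes over a working set of at most $q$ variables at a time. Gradient selection [3] finds this set by sorting the partial derivatives. For $q=2$ it yields the SMO algorithm with the most violating pair [4, 5].

Lin [6] proved that all limit points are optimal for (1) if every principal submatrix of $Q$ of order at most $q$ is positive definite. List [1, Theorem 2] extended the selection and the proof, under the same assumption, to problems *decomposable by pairing*, which include the $\nu$-SVM. For (1) the assumption can be dropped if $q=2$ [7] or if a proximal term is added [8]. None of these theorems gives a rate.

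Rates are easier to obtain for selections that also use the distances to the bounds [10, 11, 12]. For example, the Gauss–Southwell-$q$ pair rule needs $O(m)$ times a condition number iterations per digit [13, Theorem 3.1]. Cyclic rules are treated in [14, 15, 16].

Gradient selection ignores these distances, so a step may hit a bound almost at once and gain almost nothing. Lin [17] proved an asymptotic linear rate for nondegenerate problems with positive definite $Q$. The closest earlier work is by List and Simon [18]. For suitably implemented steepest-descent pair selections they obtain $O(1/\varepsilon)$ iterations in general and $O(\log(1/\varepsilon))$ for strictly convex objectives. The cost of the truncated steps is raised again in [13, Section 3.1]. To our knowledge, neither a bound nearly linear in $m$ nor a matching lower bound has been available.

### 1.1 Aim of this paper

We determine how much the truncated steps cost. We prove bounds of $O(H\kappa)$ iterations per digit with the following factors $H$. "Greedy" is the selection of [1], and "balanced" is a variant defined in Section 3.2. The number $b\le m$ depends only on the constraint matrix and equals 1 for a single constraint.

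| Selection | $q$ | Equality constraints | Worst-case $H$ |
|---|---|---|---|
| greedy | $2$ | one | $\Theta(m\log^2m)$ |
| greedy | $2$ | pairing | $O(\min\{bm\log^2m,\ m^2\})$ and $\Omega(bm)$ |
| greedy | fixed, $\ge4$ | one | $\Theta(m^2)$ |
| greedy | any | pairing | $O(bm^2)$ |
| balanced | $4\le q\le m/5$ | pairing | $\Theta((m/q)^2)$ |

Thus $O(m\log^2m)$ steps of unmodified SMO match the usual worst-case contraction of one full projected gradient step, and both logarithms are necessary. In the worst case, working sets of size four need nearly $m$ times as many iterations as pairs.

Our counting argument is a quantitative version of an idea in [6, 1]: fix a violating pair and follow the indices that compete with it. The logarithms come from the Rademacher–Menshov argument in its square variation form [19]. The matching example uses a discrete Hilbert transform, as Menshov's example does [20]. Related logarithms occur in the analysis of cyclic coordinate descent [21].

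## 2 Definitions and Notations

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm, $\|z\|_Q^2=z^\top Qz$, and $e_i$ for the unit vectors. We consider the feasible problem $\mathcal P$ in $m$ variables,

$$\min_x\ f(x)=\tfrac12x^\top Qx+c^\top x\quad\text{s.t. }l\le x\le u,\ Ax=d,$$

with $Q$ symmetric and positive semidefinite. Infinite bounds are allowed if $f$ is bounded below on the feasible region. The problem and all its subproblems then have solutions [22].

**Definition 1 ([1]).** $\mathcal P$ is *decomposable by pairing* if every set of pairwise linearly independent columns of $A$ is linearly independent.

The indices of such a problem split into *classes* $C$ with $\lambda_iA_i=a_C$ for $i\in C$, where $\lambda_i\ne0$ and the vectors $a_C$ are linearly independent. After replacing $x_i$ by $x_i/\lambda_i$, the equality constraints read

$$\sum_{i\in C}x_i=d_C\quad\text{for every class }C.$$

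The new partial derivatives are the numbers $\lambda_i\nabla f(x)_i$ by which [1] sorts. We use these variables throughout, and all constants refer to them. For the usual SVMs $\lambda_i=\pm1$, so the substitution is an isometry. If $m_1$ is the size of the largest class, put

$$b=\min\{m_1,\ m-m_1+1\}.$$

Let $X^*$ be the solution set, $f^*$ the optimal value and $x^0$ a feasible starting point. Fix $L\ge\lambda_{\max}(Q)$ and $0<\mu\le L$ such that

$$f(x)-f^*\ge\tfrac\mu2\operatorname{dist}(x,X^*)^2\quad\text{for all feasible }x\text{ with }f(x)\le f(x^0).\tag{2}$$

Put $\kappa=L/\mu$, and let $R$ be the supremum of $\operatorname{dist}(x,X^*)$ over these $x$.

If $Q$ is positive definite, one can take $\mu=\lambda_{\min}(Q)$. It is well known that some $\mu>0$ exists in every case. Indeed, for $x^*\in X^*$,

$$f(x)-f^*=\nabla f(x^*)^\top(x-x^*)+\tfrac12\|x-x^*\|_Q^2$$

is a sum of two nonnegative terms. So $X^*$ consists of the feasible points with $\nabla f(x^*)^\top(x-x^*)=0$ and $Q(x-x^*)=0$. Hoffman's theorem [23] bounds $\operatorname{dist}(x,X^*)$ by a constant times the residual of these equations. The squared residual is at most $(f(x^0)-f^*+2L)(f(x)-f^*)$.

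### 2.2 Subproblems and Decomposition

Let $q=2p$ with $2\le q\le m$.

**Algorithm 1 (Decomposition Method).** For $k=0,1,\dots$, select a working set $B^k$ with $|B^k|\le q$. Let $x^{k+1}$ be any minimizer of $f$ among the feasible points that agree with $x^k$ outside $B^k$.

We write $g^k=\nabla f(x^k)$ and $E_k=f(x^k)-f^*$. All results hold for arbitrary tie-breaking, both in the selection and in the subproblem.

## 3 Gradient Selection

### 3.1 KKT-violating pairs

At a feasible $x$, an index $i$ is a *top candidate* if $x_i>l_i$ and a *bottom candidate* if $x_i<u_i$. A pair $(i,j)$ from one class is *admissible* if $i$ is a top candidate and $j$ a bottom candidate. Its *violation* is $\nabla f(x)_i-\nabla f(x)_j$, and it is *violating* if this number is positive. Let $v(x)$ be the largest violation, or $0$ if no pair is violating.

A violating pair gives the feasible descent direction $e_j-e_i$. Therefore

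$$\text{no pair contained in }B^k\text{ is violating at }x^{k+1}.\tag{3}$$

We measure optimality by the Euclidean KKT residual

$$\rho(x)=\min\{\|\nabla f(x)-y\|:\ y_i\le y_j\text{ for all pairs }(i,j)\text{ admissible at }x\}.$$

**Lemma 1.** *For feasible $x$ and $z$,*

$$\nabla f(x)^\top(x-z)\le\tfrac12v(x)\|x-z\|_1\qquad\text{and}\qquad f(x)-f^*\le\rho(x)\operatorname{dist}(x,X^*).$$

*Proof.* Match the negative entries of $z-x$ with the positive entries in each class. This writes $z-x=\sum t_{ij}(e_j-e_i)$, summed over pairs admissible at $x$, with $t_{ij}\ge0$ and $\sum t_{ij}=\frac12\|x-z\|_1$. The first inequality follows.

The same representation gives $y^\top(z-x)\ge0$ for every $y$ in the definition of $\rho$. By convexity, $f(x)-f(z)\le(\nabla f(x)-y)^\top(x-z)$, which gives the second inequality. □

In particular, each of $v(x)=0$ and $\rho(x)=0$ is equivalent to optimality.

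### 3.2 Selection Algorithms

**Algorithm 2 (Greedy selection [1]).** Start with $B^k=\emptyset$. Up to $p$ times, add a most violating pair among the violating pairs disjoint from $B^k$. Stop early if there is none.

The pseudocode in [1] also permits overlapping pairs, while its proof treats them as disjoint. Our upper bounds hold for either reading, with the same proofs.

Algorithm 2 may be unable to use a large $q$: if all violating pairs share an index, it selects only one of them. The following variant takes indices from the two ends of the sorted list separately and serves the classes in proportion to their sizes. For one class it is essentially the rule described in [3].

**Algorithm 3 (Balanced selection).** Let $p_C^k$ be the number of integers among $kp+1,\dots,kp+p$ that are congruent modulo $m$ to an index in $C$. From every class $C$, put into $B^k$ the $p_C^k$ top candidates with the largest $g_i^k$ and the $p_C^k$ bottom candidates with the smallest $g_i^k$. If there are fewer candidates of either kind, take all of that kind.

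## 4 Convergence of the decomposition method

**Theorem 1.** *Let $\mathcal P$ be decomposable by pairing. Define $N$ and $\Lambda$ by the following table.*

| Selection | $N$ | $\Lambda$ |
|---|---|---|
| greedy, $q=2$ | $6m$ | $\min\{256\,b\log_2^2(24m),\ 72m\}$ |
| greedy, any $q$ | $6m$ | $192\,bm$ |
| balanced, any $q$ | $\lceil6m/q\rceil$ | $8N$ |

*Then for every $k\ge0$,*

$$\rho(x^{k+N})^2\le\Lambda L\,\bigl(f(x^k)-f(x^{k+N})\bigr),\tag{4}$$

$$E_k\le\Bigl(1+\frac1{2\Lambda\kappa}\Bigr)^{-\lfloor k/N\rfloor}E_0.\tag{5}$$

*Moreover, for $0<\varepsilon<E_0$ we have $E_k\le\varepsilon$ whenever*

$$k\ge N\Bigl(\frac{2\Lambda LR^2}{\varepsilon}+\log_2\frac{E_0}{\varepsilon}+1\Bigr).\tag{6}$$

The upper bounds in Section 1.1 are $H=N\Lambda$. By (5) every limit point is optimal, so Theorem 1 contains the theorem of [1], without its assumption on the submatrices of $Q$.

The proof has two parts. A combinatorial argument bounds the residual after $N$ iterations by the variation of the gradient during these iterations. An analytic argument bounds this variation by the decrease of $f$.

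### 4.1 Technical Lemmata

Unless stated otherwise, the lemmata apply to both selections.

**Lemma 2.** *If $(i,j)$ is violating at $x^{k+1}$ and $g_i^k>g_j^k$, then $(i,j)$ is violating at $x^k$.*

*Proof.* Suppose that $i$ is not a top candidate at $x^k$. Then $x_i$ has changed, so $i\in B^k$, and $i$ was selected as a bottom candidate. By (3), $j\notin B^k$. Hence $j$ was an unselected bottom candidate at $x^k$, in the same class and with $g_j^k<g_i^k$.

This directly contradicts Algorithm 3. In Algorithm 2, $i$ entered in a pair $(i',i)$ although the more violating pair $(i',j)$ was available, which is again a contradiction. The case where $j$ is not a bottom candidate at $x^k$ is symmetric. □

A *window* is a run of consecutive iterates, which we renumber $x^0,\dots,x^N$. Its iterations are $0,\dots,N-1$. In this subsection its length $N$ is arbitrary. We attach the following quantities to a window.

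- The numbers $\underline g_i$ and $\overline g_i$ are the minimum and maximum of $g_i^k$. The *oscillation* is $o_i=\overline g_i-\underline g_i$.
- The *square variation* $V_i\ge o_i$ is defined by $V_i^2=\max\sum_t(g_i^{k_t}-g_i^{k_{t-1}})^2$, over all increasing sequences $(k_t)$ in $\{0,\dots,N\}$. We put $V_C^2=\sum_{i\in C}V_i^2$ and $V^2=\sum_iV_i^2$.
- The *margin* $\tau_C$ is the largest value of $\underline g_i-\overline g_j$ over the pairs $(i,j)$ in $C$ that are admissible at $x^N$. It is $0$ if no such value is positive.
- The *load* $n_C$ is, for Algorithm 2, the number of iterations whose first selected pair lies in $C$. For Algorithm 3 it is $\sum_{k<N}p_C^k$.
- The decrease of the objective is $\Delta=f(x^0)-f(x^N)$.

By Lemma 2 and backward induction, a pair attaining a margin $\tau_C>0$ is violating at *every* iterate of the window. In particular,

$$v(x^k)\ge\max_C\tau_C\qquad(0\le k\le N).\tag{7}$$

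**Lemma 3.** $\rho(x^N)\le\|o\|+\frac12\bigl(\sum_C|C|\tau_C^2\bigr)^{1/2}$.

*Proof.* By the definition of $\tau_C$, there is a number $\beta_C$ with

$$\underline g_i-\tau_C/2\le\beta_C\le\overline g_j+\tau_C/2$$

for all top candidates $i\in C$ and all bottom candidates $j\in C$ at $x^N$. We can therefore change each $g_i^N$, $i\in C$, by at most $o_i+\tau_C/2$ so that it becomes at most $\beta_C$ if $i$ is a top candidate, and at least $\beta_C$ if $i$ is a bottom candidate. The resulting vector is allowed in the definition of $\rho$. □

**Lemma 4.** *If $\tau=\tau_C>0$, then $n_C\le2|C|+4V_C^2/\tau^2$. If also $o_i<\tau/2$ for all $i\in C$, then $n_C\le2|C|$.*

*Proof.* Let $(i^*,j^*)$ attain the margin, and put $\beta=(\underline g_{i^*}+\overline g_{j^*})/2$. At every $x^k$ in the window this pair is admissible, and

$$g_{i^*}^k\ge\beta+\tau/2,\qquad g_{j^*}^k\le\beta-\tau/2.$$

Call $i\in C$ *high* at $x^k$ if it is a top candidate with $g_i^k>\beta$, and *low* if it is a bottom candidate with $g_i^k<\beta$. Iteration $k$ *discharges $i$ from above* if $i$ is high at $x^k$ with $g_i^k\ge\beta+\tau/2$, and is not high at $x^{k+1}$. Discharges from below are defined symmetrically.

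We first show that there are at least $n_C$ discharges. By (3), $B^k$ cannot contain both an index that is high at $x^{k+1}$ and one that is low there. By symmetry, assume that it contains none that is high at $x^{k+1}$.

- For Algorithm 2, suppose that the first pair $(i,j)$ lies in $C$. Then $g_i^k\ge g_{i^*}^k$, so $i$ is discharged.
- For Algorithm 3, we have $i^*\notin B^k$, because $i^*$ is always high. Thus $p_C^k$ top candidates with $g_i^k\ge g_{i^*}^k$ were selected, and all of them are discharged.

Now suppose that iterations $k<k'$ both discharge $i$ from above. Then $g_i^t\le\beta$ for some $k<t<k'$. Otherwise $g_i^t>\beta>g_{j^*}^t$ for all $k<t\le k'$. The pair $(i,j^*)$ is violating at $x^{k'}$, so by Lemma 2 it would be violating at $x^{k+1}$. This would make $i$ high at $x^{k+1}$, which it is not.

Between consecutive discharges from above, $g_i$ therefore falls by at least $\tau/2$ and then rises by at least $\tau/2$. Hence $i$ is discharged from above at most $1+2V_i^2/\tau^2$ times, and at most once if $o_i<\tau/2$. The same holds from below. Summing over $i\in C$ proves the lemma. □

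Algorithm 2 may also spend iterations on classes with small or zero margin. The next lemma counts these.

**Lemma 5.** *For Algorithm 2, suppose that $v(x^k)\ge\tau>0$ throughout the window. Then every class satisfies*

$$n_C\le3|C|\,(1+16V_C^2/\tau^2).$$

*If $o_i<\tau/4$ for all $i\in C$, then $n_C\le3|C|$.*

*Proof.* Split $\{0,\dots,N\}$, from left to right, into maximal intervals on which every $g_i$ with $i\in C$ oscillates by less than $\tau/4$. Each interval but the last, extended by the next index, contains an increment of some such $g_i$ of absolute value at least $\tau/4$. These increments do not overlap. So there are at most $1+16V_C^2/\tau^2$ intervals, and only one under the additional hypothesis.

Consider an interval that begins at $k_0$. Let $k$ be its last iteration whose first pair lies in $C$, if there is one. This pair has violation at least $\tau$ at $x^k$. In the window $x^{k_0},\dots,x^k$, the margin of $C$ therefore exceeds $\tau/2$, while the oscillations in $C$ are below $\tau/4$. By the second part of Lemma 4, the interval contributes at most $2|C|+1\le3|C|$ to $n_C$. □

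**Lemma 6.** *For $N\ge1$ we have $V^2\le2NL\Delta$. For Algorithm 2 with $q=2$ we also have*

$$\|g^k-g^j\|^2\le8L\,(f(x^j)-f(x^k))\quad\text{for all }j\le k,\tag{8}$$

$$V^2\le16\log_2^2(4N)\,L\Delta.\tag{9}$$

*Proof.* We use $\|Qz\|^2\le L\|z\|_Q^2$ and the identity

$$\tfrac12\|z-x\|_Q^2=f(z)-f(x)+\nabla f(x)^\top(x-z).\tag{10}$$

As in [1, Lemma 1], take $x=x^{k+1}$ and $z=x^k$. Optimality in the subproblem makes the last term nonpositive, so $\|g^{k+1}-g^k\|^2\le2L(E_k-E_{k+1})$. Since $V_i\le\sum_k|g_i^{k+1}-g_i^k|$, the Cauchy–Schwarz inequality gives the first claim.

Now let $q=2$. An iteration at a nonoptimal $x^t$ moves by $s=\frac12\|x^{t+1}-x^t\|_1$ along the direction of a most violating pair. The derivative of $f$ along this line is affine. It starts at $-v(x^t)$ and ends at a nonpositive value. Hence

$$E_t-E_{t+1}\ge\tfrac12v(x^t)\,s=\tfrac14v(x^t)\|x^{t+1}-x^t\|_1.\tag{11}$$

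This is trivially true at an optimal $x^t$ as well.

Given $j\le k$, choose $h\in\{j,\dots,k\}$ with the smallest $v(x^h)$. Lemma 1, the triangle inequality and (11) yield

$$(g^h)^\top(x^h-x^j)\le2(E_j-E_h),\qquad(g^h)^\top(x^h-x^k)\le2(E_h-E_k).$$

By (10),

$$\|x^j-x^h\|_Q^2\le6(E_j-E_h),\qquad\|x^k-x^h\|_Q^2\le2(E_h-E_k).$$

The triangle and Cauchy–Schwarz inequalities give $\|x^k-x^j\|_Q^2\le8(E_j-E_k)$, which implies (8).

For (9) we use the dyadic argument of Rademacher and Menshov, as in [19]. Let $J=\lceil\log_2N\rceil$, and repeat $x^N$ up to index $2^J$. This preserves (8). Every interval with integer endpoints in $[0,2^J]$ is a union of at most $2(J+1)$ nonoverlapping dyadic intervals, and nonoverlapping intervals use different dyadic pieces. Thus

$$V_i^2\le2(J+1)\sum_{[j,k]\text{ dyadic}}(g_i^k-g_i^j)^2.$$

Sum over $i$. By (8), each of the $J+1$ dyadic lengths contributes at most $8L\Delta$ to the resulting double sum. Since $J+1\le\log_2(4N)$, (9) follows. □

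### 4.2 Convergence Proof

To prove (4), consider any window of the length $N$ given in Theorem 1. We may assume that its last iterate is not optimal.

*Balanced selection.* Since $Np\ge3m$, every class has $n_C\ge3|C|$. Lemma 4 gives $|C|\tau_C^2\le4V_C^2$. By Lemmata 3 and 6,

$$\rho(x^N)^2\le4V^2\le8NL\Delta.$$

*Greedy selection.* Every iteration selects a first pair, so $\sum_Cn_C=6m$. Let $\tau=\max_C\tau_C$. If $\tau>0$, then (7) and Lemma 5 give $6m\le3m+48m_1V^2/\tau^2$. In all cases, therefore,

$$m\tau^2\le16m_1V^2,\quad\text{and in particular}\quad\tau^2\le16V^2.\tag{12}$$

Let $\tau_1$ be the margin of a largest class. If $\tau_1>0$, apply Lemma 4 to that class, and Lemma 5 with the threshold $\tau_1$ to the other classes. This gives $6m\le3m+48(m-m_1+1)V^2/\tau_1^2$. In all cases, therefore,

$$m\tau_1^2\le16(m-m_1+1)V^2.\tag{13}$$

The sum $\sum_C|C|\tau_C^2$ is at most $m\tau^2$, and also at most $m_1\tau_1^2+(m-m_1)\tau^2$. By (12) and (13) it is at most $32bV^2$. Lemma 3 now gives

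$$\rho(x^N)^2\le(1+\sqrt{8b})^2V^2\le16bV^2.$$

With Lemma 6 we obtain $\Lambda=192bm$ for every $q$, and $\Lambda=256b\log_2^2(24m)$ for $q=2$.

We also have $\tau\le4\|o\|_\infty$, since otherwise the second part of Lemma 5 would give $6m\le3m$. So $\rho(x^N)\le3\sqrt m\,\|o\|_\infty$ by Lemma 3. For $q=2$, (8) gives $\|o\|_\infty^2\le8L\Delta$, and hence $\Lambda=72m$. This completes the proof of (4).

*Rates.* Let $E$ and $E'>0$ be the gaps at the beginning and the end of a window. Lemma 1, (2) and (4) give

$$E'\le\frac2\mu\,\rho(x^N)^2\le2\Lambda\kappa\,(E-E'),$$

which implies (5).

Lemma 1 and (4) also give $E'^2\le\Lambda LR^2(E-E')$. Thus either $E'\le E/2$, or

$$\frac1{E'}-\frac1E\ge\frac{E'}{\Lambda LR^2E}\ge\frac1{2\Lambda LR^2}.$$

While the gap stays above $\varepsilon$, successive windows fall into the first case at most $\log_2(E_0/\varepsilon)$ times and into the second at most $2\Lambda LR^2/\varepsilon$ times. This proves (6). □

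## 5 Sharpness of the rates

**Theorem 2.** *There is an absolute constant $c_0$ with the following property. Let $m\ge c_0$, $\kappa\ge c_0$ and $K\in\mathbb N$. In each case below there are a problem in $m$ variables and a starting point, admitting constants with $L/\mu=\kappa$, such that every run satisfies*

$$E_k\ge\tfrac18\exp\Bigl(-\frac{c_0k}{H\kappa}\Bigr)E_0>0\qquad(0\le k\le K).$$

*(a) Greedy selection, $q=2$, one class: $H=m\log^2m$. Here the bounds are finite and all eigenvalues of $Q$ lie in $[\mu,L]$.*

*(b) Greedy selection, $q=2$, two classes of sizes $\nu$ and $m-\nu$ with $4\le\nu\le m/2$: $H=\nu m$. Here $b\in\{\nu,\nu+1\}$.*

*(c) Either selection, $4\le q\le m/5$, one class: $H=(m/q)^2$.*

Since $K$ is arbitrary, this gives the lower bounds in Section 1.1. Also $R^2\le2E_0/\mu$, so for large $K$ the same examples need $\Omega(HLR^2/\varepsilon)$ iterations to reach $\varepsilon=E_0/16$. The lower bounds therefore apply to the leading term of (6) as well.

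### 5.1 Technical Lemmata

The examples have $f\ge0$ and $f^*=0$. They contain *wide* variables, which have no bounds, and *narrow* variables, which range over $[0,w]$. The width $w>0$ is chosen last. Constants in $O(w)$ may depend on $K$ and on the other data, but not on $w$ or on the tie-breaking.

For greedy selection with $q=2$, we start with all narrow variables at $0$. The *ideal run* $(\bar x^t)$ is the run from the same point with the narrow variables fixed at $0$. An iteration of the actual run is *wide* if both selected variables are wide. Let $t(k)$ be the number of wide iterations among the first $k$.

**Lemma 7.** *Suppose that the ideal run has a unique most violating pair at every step. For sufficiently small $w$ and all $k\le K$, we have $x^k=\bar x^{t(k)}+O(w)$, and a wide iteration $k$ selects the ideal pair.*

*At such an iteration, consider a narrow variable in the class of the selected pair. If its derivative at $\bar x^{t(k)}$ is strictly above those of all wide variables in this class, its value in $x^k$ is $0$. If its derivative is strictly below all of them, its value is $w$.*

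*Proof.* Use induction on $k$. An iteration involving a narrow variable moves $x$ by at most $\sqrt2\,w$. A wide iteration selects the most violating wide pair, which by continuity is the ideal pair. It then applies the same affine map as the ideal step, namely exact minimization along a fixed direction. The curvature in this direction is positive, because the slope is nonzero and $f\ge0$. This proves the first assertion.

If the second assertion failed, the narrow variable could replace one member of the selected pair and increase the violation. □

**Lemma 8.** *Let $f(x)=\frac12\|r\|^2$ with $r=\sum_ix_i\phi_i$, so that $\nabla f(x)_i=\phi_i^\top r$. For wide $i$, let $\tilde\phi_i$ be $\phi_i$ minus the mean of the wide columns in its class. Suppose that $M=\sum_{i\text{ wide}}\tilde\phi_i\tilde\phi_i^\top\succeq\mu I$ with $\mu>0$. Then every value of $r$ can be reached by a feasible change of the wide variables, $f^*=0$, and (2) holds. Also $\lambda_{\max}(Q)\le\sum_i\|\phi_i\|^2$.*

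*Proof.* Adding $\tilde\phi_i^\top M^{-1}z$ to each wide $x_i$ preserves the class sums and adds $z$ to $r$. This change has squared norm $z^\top M^{-1}z\le\|z\|^2/\mu$. Taking $z=-r$ gives $f^*=0$ and (2). The last bound is the trace of $Q$. □

### 5.2 Proof of the Lower Bounds

In each case we find $\gamma\in[\frac12,1)$ and $T>0$ with $(1-\gamma)/T=O(1/(H\kappa))$ such that, for small $w$,

$$E_k\ge\tfrac12\gamma^{2+2k/T}E_0\qquad(k\le K).\tag{14}$$

This suffices because $\gamma\ge e^{-2(1-\gamma)}$.

**Case (a).** Let $G$ be the largest power of two not exceeding $(\ln m)^2/400$, and let $n=\lfloor m/(13G)\rfloor$. For large $m$ we have $G\ge2$ and $n\ge\sqrt m$, so

$$\ell:=\sum_{k=1}^n\frac1k>\ln n\ge10\sqrt G.$$

Define an $n\times3n$ matrix $S$, with rows indexed by $n<i\le2n$, by

$$(Sy)_i=\frac1{10}\sum_{k=1}^n\frac{y_{i+k}-y_{i-k}}k.$$

It annihilates constant vectors. It is a submatrix of a circulant whose eigenvalues have absolute values of the form $\frac15|\sum_{k\le n}\sin(k\theta)/k|$. The sine sum is at most $1+\pi$ in absolute value: for $0<\theta\le\pi$, the terms with $k\le1/\theta$ contribute at most $1$, and summation by parts bounds the rest by $\pi$. Hence $\|S\|\le1$.

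Let $U$ be an orthogonal $G\times G$ matrix with entries $\pm G^{-1/2}$, that is, a normalized Hadamard matrix. Put $W=U\otimes S$, so that $\|W\|\le1$.

The variables are wide vectors $\xi^+,\xi^-,\eta^+,\eta^-\in\mathbb R^{3nG}$, a narrow vector $z\in[0,w]^{nG}$, and $m-13nG$ further wide variables. The only equality constraint is $\sum_ix_i=0$. With $\gamma=1-4/\kappa$, let

$$f(x)=\frac\gamma2\|\xi^++\eta^++W^\top z\|^2+\frac\gamma2\|\xi^-+\eta^--W^\top z\|^2+\frac{1-\gamma}2\|x\|^2.$$

By the Cauchy–Schwarz inequality,

$$\|\xi^\pm+\eta^\pm\pm W^\top z\|^2\le4\bigl(\|\xi^\pm\|^2+\|\eta^\pm\|^2+\tfrac12\|z\|^2\bigr).$$

So the eigenvalues of $Q$ lie between $\mu=4/\kappa$ and $L=4$. The minimizer is $0$.

*The ideal run.* Consider states with $\xi^\pm=\pm\xi$, $\eta^\pm=\pm\eta$ and all other variables zero. Put $y=\xi+\eta$. The derivatives with respect to $\xi_j^\pm$ and $\eta_j^\pm$ are $\pm(\xi_j+\gamma\eta_j)$ and $\pm(\gamma\xi_j+\eta_j)$.

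We further require that, for each $j$, one of $\xi_j+\gamma\eta_j$ and $\gamma\xi_j+\eta_j$ is zero. The other then equals $(1+\gamma)y_j$. Such states exist for every $y$, and they satisfy

$$f=\frac{1+\gamma}{1-\gamma}\|y\|^2,\qquad\nabla_zf=2\gamma Wy.$$

Suppose that $|y_j|$ is strictly largest. The unique most violating wide pair is then formed by $\xi_j^\pm$ or by $\eta_j^\pm$, whichever has nonzero derivatives. The step along this pair preserves the form of the state and replaces $y_j$ by $-\gamma y_j$.

Write the indices of $y$ as $(a,i)\in\{1,\dots,G\}\times\{1,\dots,3n\}$. Start with entries of $y$ in $(1-\zeta,1]$ that decrease strictly in lexicographic order, where $0<\zeta<1-\gamma$. The ideal run then sweeps repeatedly through the indices in this order, and each sweep multiplies $y$ by $-\gamma$.

*The narrow variables.* Consider the moment just before step $(a,i)$ of sweep $\sigma=0,1,\dots$, where $n<i\le2n$. Up to an error of $\zeta$ in each entry, $(-\gamma)^{-\sigma}y$ equals $-\gamma$ before position $(a,i)$ and $1$ from there on. Since $S$ annihilates constants, the derivative with respect to $z_{(h,i)}$, for any $1\le h\le G$, is

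$$(-\gamma)^\sigma\Bigl(2\gamma(1+\gamma)\,U_{ha}\,\frac\ell{10}+O(\zeta)\Bigr),$$

where the error does not depend on $\sigma$. All wide derivatives have absolute value at most $(1+\gamma)\gamma^\sigma$. Since $2\gamma\ell>10\sqrt G$, the displayed derivative has strictly larger absolute value once $\zeta$ is small. By Lemma 7, at the corresponding wide iteration of the actual run, $z_{(h,i)}$ lies at the bound determined by the sign of $(-1)^\sigma U_{ha}$.

Columns $a$ and $a+1$ of $U$ are orthogonal, so they differ in sign in $G/2$ rows $h$. For each such $h$ and each $n<i\le2n$, the variable $z_{(h,i)}$ must change between the wide iterations $(a,i)$ and $(a+1,i)$. A complete sweep therefore requires at least $(G-1)nG/2$ changes of narrow variables. An iteration makes at most two, so the sweep takes at least

$$T=nG^2/8=\Omega(m\log^2m)$$

iterations. Thus at most $k/T$ sweeps are completed in $k$ iterations, and $f(\bar x^{t(k)})\ge\gamma^{2+2k/T}E_0$. Lemma 7 gives (14).

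The level set of $x^0$ is bounded. So the wide variables can be given large finite bounds without changing the run.

**Case (b).** We use Lemma 8 with columns in $\mathbb R^2$. Put

$$\mu=\frac{69}\kappa,\qquad m'=2\Bigl\lfloor\frac{m-\nu}2\Bigr\rfloor,\qquad\sin^2\alpha=\frac{4\mu}{m'},\qquad\chi_\pm=(\pm\cos\alpha,\sin\alpha),$$

with $\alpha$ acute. The two classes are as follows.

- The first has four wide variables with columns $4e_1\pm\chi_+$ and $4e_1\pm\chi_-$, and $\nu-4$ narrow variables with column $0$.
- The second has only wide variables. Each of the columns $\pm\frac12\sin\alpha\,e_2$ occurs $m'/2$ times, and a possible remaining column is $0$.

Then $M=\operatorname{diag}(4\cos^2\alpha,\ 4\sin^2\alpha+\mu)\succeq\mu I$, and $\sum_i\|\phi_i\|^2=68+\mu\le69=:L$.

Start at $r=(\sin\alpha,\cos\alpha)$ and let $\gamma=\cos2\alpha$. We claim that the ideal run has

$$\bar r^t=\gamma^t\bigl((-1)^t\sin\alpha,\ \cos\alpha\bigr).$$

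At this point the wide derivatives in the first class, divided by $\gamma^t$, are $4(-1)^t\sin\alpha\pm\sin2\alpha$ and twice $4(-1)^t\sin\alpha$. The largest violation in this class is $2\gamma^t\sin2\alpha$, while in the second class it is only $\gamma^t\sin\alpha\cos\alpha$. So the unique most violating pair has columns $4e_1\pm\chi_+$ for even $t$ and $4e_1\pm\chi_-$ for odd $t$. The step projects $\bar r^t$ onto $\chi_+^\perp$ or $\chi_-^\perp$ respectively, which gives $\bar r^{t+1}$.

All wide derivatives in the first class have sign $(-1)^t$, and the narrow derivatives are zero. By Lemma 7, all $\nu-4$ narrow variables change between consecutive wide iterations. These iterations are therefore at least $1+(\nu-4)/2\ge\nu/4=:T$ apart. So $t(k)\le1+k/T$, which gives (14). Finally, $1-\gamma=8\mu/m'=O(1/(\kappa m))$.

**Case (c).** We use Lemma 8 with columns in $\mathbb R^3$. Let $n$ be the largest odd integer not exceeding $m/(3p)$. Then $n\ge3$ and $pn\ge m/5$. Choose an acute $\alpha$ with $\tan^2\alpha=20/\kappa\le\frac12$. For $j$ modulo $2n$, put

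$$s_j=\bigl(\cos\tfrac{\pi j}n,\ \sin\tfrac{\pi j}n,\ 0\bigr),\qquad\hat r_j=\sin\alpha\,s_j+\cos\alpha\,e_3,\qquad\psi_j=(-1)^j(s_j+\tan\alpha\,e_3).$$

Let

$$\gamma=\hat r_j^\top\hat r_{j+1}=1-\sin^2\alpha\,\bigl(1-\cos\tfrac\pi n\bigr),\qquad\chi_j=\hat r_j-\gamma\hat r_{j+1}.$$

The projection of $\hat r_j$ onto $\chi_j^\perp$ is $\gamma\hat r_{j+1}$. For a small $\omega>0$, the single class consists of the following variables.

- For each $j$ there is a group $F_j$ of $p$ wide variables. One has column $\psi_j+\omega\chi_j$, and the others have column $\psi_j$.
- For each even $j$ there is a group $Z_j$ of $p$ narrow variables with column $-2s_j$.
- The remaining $m-3pn$ variables are wide and have column $0$.

For $\omega=0$ the wide columns sum to zero, and $M=pn\operatorname{diag}(1,1,2\tan^2\alpha)\succeq(8m/\kappa)I$. For small $\omega$ all columns have norm at most 2, so we may take $\mu=4m/\kappa$ and $L=4m$.

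Put $Z^{(k)}=Z_k$ for even $k$ and $Z^{(k)}=Z_{k+n}$ for odd $k$. We have

$$\psi_j^\top\hat r_k=(-1)^j\sin\alpha\,\bigl(1+\cos\tfrac{\pi(j-k)}n\bigr),\qquad-2s_j^\top\hat r_k=-2\sin\alpha\cos\tfrac{\pi(j-k)}n.\tag{15}$$

Take $\omega=0$ and $r=\hat r_k$. Since $n$ is odd, the extreme derivative $2(-1)^k\sin\alpha$ is attained exactly on $F_k$, and the opposite extreme exactly on $Z^{(k)}$. Fix $\omega$ so small that, for every $k$, these two groups remain strictly at the two ends of the sorted list.

Start with $Z_j$ at $0$ for $0\le j<n$ and at $w$ for $n<j<2n$. Choose the wide variables so that $r^0=\hat r_0$. We show by induction, for small $w$ and $k\le K$, that

$$r^k=\gamma^k\hat r_k+O(w),$$

that $B^k=F_k\cup Z^{(k)}$, and that iteration $k$ moves all of $Z^{(k)}$ from $0$ to $w$ if $k$ is even, and from $w$ to $0$ if $k$ is odd.

Each group $Z_j$ is used alternately at even times congruent to $j$ and at odd times congruent to $j+n$ modulo $2n$. By the initial values and the induction hypothesis, $Z^{(k)}$ is at $0$ before an even iteration $k$ and at $w$ before an odd one. Both rules therefore select $F_k\cup Z^{(k)}$.

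A feasible change on this working set alters the sum of the variables in $F_k$ by at most $pw$. It therefore alters $r$ by a multiple of $\chi_k$ plus $O(w)$. Since $p\ge2$, every multiple of $\chi_k$ can be added by an exchange within $F_k$. Optimality in the subproblem gives $r^{k+1}\perp\chi_k$, and hence $r^{k+1}=\gamma^{k+1}\hat r_{k+1}+O(w)$.

By (15), the derivatives at $x^{k+1}$ have sign $(-1)^k$ on $F_k$ and the opposite sign on $Z^{(k)}$. So (3) forces $Z^{(k)}$ to the other bound, which completes the induction.

This proves (14) with $T=1$. Finally, $1-\gamma\le10\pi^2/(\kappa n^2)=O(q^2/(\kappa m^2))$. □

## 6 Final remarks and open problems

The nearly linear bound for $q=2$ holds whenever $b$ is bounded. This covers every SVM with one equality constraint, as well as problems with many small classes. Case (b) shows that the bound fails for general objectives under two large classes, which is the constraint pattern of the $\nu$-SVM.

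The bound of [13] for the Gauss–Southwell-$q$ rule involves the curvature along pairs, which can be much smaller than $L$. For gradient selection, $L$ cannot be replaced by this curvature in the nearly linear bound. To see this, take case (b) with $\nu=\lfloor m/2\rfloor$, add $4e_1$ to the columns of the second class, and merge the two classes. The matrix $M$, the ideal run and the forced changes of the narrow variables stay the same. This gives a problem with one equality constraint and $Q_{ii}\le25$ that needs $\Omega(m^2/\mu)$ iterations per digit.

Our examples depend on the target accuracy through the width $w$, so they concern the worst case over instances. It remains open whether the factor $\log^2m$ also occurs for (1) when all upper bounds are equal. The examples in (b) and (c) use singular Hessians and unbounded variables, and we have not shown that the same orders occur when $\mu=\lambda_{\min}(Q)$. We also do not know the exact order for greedy selection with $q\ge4$ when $q$ or $b$ grows with $m$.
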